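# What Does the Causal Mask Change? The Singular Spectrum of Random Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the singular spectrum of causally masked softmax attention at Gaussian initialization. Let $T$ be the context length, $d$ the head dimension and $\beta$ the inverse temperature. For $T\asymp d$, unmasked attention is known to have one singular value near $1$, with all others of order at most $T^{-1/2}$. Under the mask, we prove that for $T=O(d)$ and $1\ll n\ll T$ the $n$-th singular value is asymptotic to the solution $s$ of
$$
\frac{\log T}{\pi}\sqrt{s^{-2}-\tfrac14}+\big(e^{\beta^2}-1\big)\big(s^{-2}-\tfrac14\big)=n .
$$
The operator norm has a random limit that is at least $2$, and no correction of rank $o(T)$ brings the matrix down to the scale of its bulk. We also identify the bulk law, through an explicit convex program, for every polynomial relation between $T$ and $d$. Away from the critical relations $T\asymp d^p$, it is a dilation of a single heavy-tailed law characterized by a first-order differential equation.

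## 1 Introduction

An attention layer (Vaswani et al., 2017) mixes tokens by multiplying them by a stochastic matrix. The singular values of this matrix govern how the mixing acts on signals and on gradients. They also underlie spectral accounts of rank collapse (Dong et al., 2021; Nait Saada et al., 2024).

For bidirectional attention at initialization, random matrix theory describes these singular values precisely. One outlier stands above a compact bulk, and subtracting a rank-one matrix removes it. Autoregressive models, however, use a causal mask. The mask gives the mean of the matrix full rank and normalizes each row on a different scale. It also destroys the low rank of the query-key product. To our knowledge, neither the limiting bulk law nor the asymptotics of the singular values above the bulk were known in this case.

We settle both questions. We obtain: **(1)** a Gaussian equivalent and the limiting spectral law of causal attention, for all polynomial scalings of length and head dimension (Theorem 1); **(2)** a closed formula for the singular values between the top of the spectrum and the bulk (Theorem 2); **(3)** the limit in distribution of the largest singular values and of the stable rank (Theorem 3); **(4)** the exact asymptotic error of the best low-rank correction (Corollary 1); and **(5)** a differential equation and both tails for the universal bulk law (Theorem 4).

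**Related work.** Nait Saada et al. (2024) identified the spectral gap of unmasked attention and proposed removing the outlier. The closest result to ours is by Hayase, Collins and Karakida (2025), who found the unmasked bulk law for $T\asymp d$. Jerschow (2026) proved that there is no second outlier, and Hayase and Karakida (2026) treated several heads. For causal attention under a different, isotropic score model, Li and Yao (2026) describe the eigenvalues and the unscaled singular value distribution, and give upper bounds on the bulk singular values.

Several of our tools are established ones. Gaussian equivalence for entrywise nonlinearities goes back to Pennington and Worah (2017) and Péché (2019). Lu and Yau (2022) and Hu, Lu and Misiakiewicz (2024) developed it for unmasked matrices in polynomial regimes. We use Lindeberg replacement, concentration of quadratic forms (Bai and Zhou, 2008; Louart et al., 2018), and the resolvent method of Silverstein and Bai (1995). We freeze one Gaussian factor so that its Gram matrix acts as a population covariance, as do Jerschow (2026) and Seddik (2026). Triangular Gaussian matrices were studied by Dykema and Haagerup (2004), and bounded variance profiles by Hachem et al. (2007). The Cesàro operator is classical (Brown et al., 1965), and Chowdhury (2026) uses it as a model of causal attention with zero scores.

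## 2 Attention Statistical Model

### 2.1 Masked attention matrix

Fix $\beta>0$. Let $q_1,\dots,q_T,k_1,\dots,k_T$ be independent $\mathcal N(0,I_d)$ vectors. The causal attention matrix is
$$
A_{ij}=\frac{e^{\beta S_{ij}}\,\mathbf 1_{j\le i}}{\sum_{l\le i}e^{\beta S_{il}}},\qquad S_{ij}=\frac{\langle q_i,k_j\rangle}{\sqrt d}.
$$
Its mean is the Cesàro matrix $C_{ij}=\mathbf 1_{j\le i}/i$. Its leading $t\times t$ block $A_t$ is the attention matrix of the first $t$ tokens.

We write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of $X$, and $\#(X,s)$ for the number that exceed $s$. The operator, Frobenius, nuclear and Schatten-4 norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_4$. The letter $K$ denotes constants that do not depend on the dimensions.

### 2.2 Asymptotic regime

**Assumption 1 (Polynomial growth).** $T,d\to\infty$, and for some integer $p\ge1$, with $N=\binom dp$,
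$$
T/d^{p-1}\to\infty,\qquad T/N\to\gamma\in[0,\infty).
$$

Every sequence with $T,d\to\infty$ and $T\le d^{O(1)}$ has a subsequence of this form. The proportional regime is $p=1$, $\gamma>0$. The results involve the scalars
$$
\theta=e^{\beta^2}-1,\qquad \eta=\frac{\beta^{2p}}{p!},\qquad \alpha=\sum_{j>p}\frac{\beta^{2j}}{j!}.
$$
For $p=1$ we have $\alpha+\eta=\theta$.

### 2.3 Justification of the model

This is the exact law of an attention head with independent Gaussian query and key weights acting on orthonormal tokens. It is the model of Hayase et al. (2025), with the mask added. The scores have the usual $1/\sqrt d$ scaling and remain of order one, so the softmax cannot be linearized.

## 3 Main Results

### 3.1 Decomposition around the Cesàro matrix

Let $X_{>t}$ be $X$ with its first $t$ rows set to zero.

**Lemma 1 (Late rows).** For all sufficiently large $d$ and all $1\le t\le T$, there is an event $\Omega_t$ with $\mathbb P(\Omega_t^c)\le K/t$ such that
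$$
\mathbb E\Big[\|(A-C)_{>t}\|_4^4\,\mathbf 1_{\Omega_t}\Big]\le K\Big(\frac1t+\frac{\log_+(T/d)}{d}\Big).
$$
The constant depends only on $\beta$.

*Proof.* See Appendix A.

Individual entries fluctuate on the scale of their means in every row. The lemma shows that the large singular values of $A-C$ nevertheless come from the early tokens.

### 3.2 Limiting spectrum of $A$

Put $\psi(x)=x-1-\log x$. For measurable $u,v:[0,1]\to(0,\infty)$ bounded away from $0$ and $\infty$, define
$$
\mathcal J_l=\int_{0<y_1<x_1<\dots<y_l<x_l<1}\ \prod_{a=1}^l v(y_a)u(x_a)\,dy_a\,dx_a ,
$$
$$
\Phi_z(u,v)=\int_0^1\big[\psi(zx^2u(x))+\psi(v(x))\big]dx+\alpha\mathcal J_1+\frac1\gamma\log\Big(1+\sum_{l\ge1}(\gamma\eta)^l\mathcal J_l\Big).
$$
When $\gamma=0$, the last term means $\eta\mathcal J_1$. For a $T\times T$ array $Y$, let
$$
\mathcal T(Y)_{ij}=\frac{\sqrt T}{i}\,Y_{ij}\mathbf 1_{j\le i}.
$$

**Theorem 1 (Bulk law).** Under Assumption 1, the empirical eigenvalue distribution of $TAA^\top$ converges weakly in probability to the unique probability measure $\mu$ on $[0,\infty)$ satisfying
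$$
\int\log(1+x/z)\,\mu(dx)=\inf_{u,v}\Phi_z(u,v)\qquad\text{for all }z>0. \tag{1}
$$
The squared singular values of $\mathcal T(Y)$ have the same limit, where
$$
Y=\sqrt\alpha\,Z+\sqrt{\eta/N}\,GH^\top \tag{2}
$$
and $Z\in\mathbb R^{T\times T}$, $G,H\in\mathbb R^{T\times N}$ are independent standard Gaussian matrices.

*Proof.* See Appendix B.

The functional is convex in $(\log u,\log v)$. The argument of its last logarithm equals $f(1)$, where $f'=\gamma\eta\,ug$, $g'=vf$, $f(0)=1$ and $g(0)=0$.

Formula (2) sorts the exponential kernel by degree. Degrees below $p$ disappear from the bulk, and degrees above $p$ act as independent noise. Degree $p$ retains its product structure, which meets the mask in the interlacing integrals $\mathcal J_l$.

### 3.3 Singular values above the bulk

**Theorem 2 (Intermediate singular values).** Let $n\to\infty$ with $n=o(T)$ and $n(1+\log_+(T/d))=o(d)$. Set
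$$
\Lambda=\frac{\log T}{\pi},\qquad \omega_n=\frac{2n}{\Lambda+\sqrt{\Lambda^2+4\theta n}},\qquad \bar s_n=\Big(\frac14+\omega_n^2\Big)^{-1/2}.
$$
Then $s_n(A)/\bar s_n\to1$ in probability.

*Proof.* See Appendix C.

For $T=O(d)$ the theorem covers all $1\ll n\ll T$, and it gives the following ranges.

| Index | Asymptotic value of $s_n(A)$ |
|---|---|
| $1\ll n\ll\log T$ | $2$ |
| $n\sim c\log T$ | $(1/4+\pi^2c^2)^{-1/2}$ |
| $\log T\ll n\ll\log^2T$ | $\log T/(\pi n)$ |
| $\log^2T\ll n\ll T$ | $\sqrt{\theta/n}$ |

The first three ranges are determined by the mask alone. The temperature enters at index $\log^2T$.

### 3.4 Largest singular values

Let $A_\infty$ be the infinite causal attention matrix whose scores $S_{ij}$ are independent standard Gaussians. For an operator $X$ on $\ell^2$, let $s_n(X)=\inf\{\|X-B\|:\operatorname{rank}B<n\}$.

**Theorem 3 (Top of the spectrum).** Almost surely, $A_\infty$ is bounded and $s_n(A_\infty)\downarrow2$. The law of $\|A_\infty\|$ has unbounded support. If $T,d\to\infty$ with $\log T=o(d)$, then for each fixed $n$,
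$$
(s_1(A),\dots,s_n(A))\Rightarrow(s_1(A_\infty),\dots,s_n(A_\infty)),
$$
and
$$
\frac1{\log T}\,\frac{\|AA^\top\|_F^2}{\|AA^\top\|^2}\Rightarrow\frac{2}{\|A_\infty\|^4}.
$$

*Proof.* See Appendix D.

The ratio of norms is the stable rank of $AA^\top$. Without a mask it tends to $1$, which is the mechanism behind the rank collapse in width of Nait Saada et al. (2024). With a mask it grows logarithmically, and its prefactor stays random.

## 4 Optimal Low-Rank Corrections

In the proportional regime, subtracting the rank-one mean of unmasked attention leaves a matrix of norm $O_{\mathbb P}(T^{-1/2})$. There are two natural causal versions of this repair: subtract a low-rank matrix, or subtract the mean. Neither reaches that scale.

**Corollary 1 (Limits of spectral correction).** Let $T=O(d)$, $n\to\infty$ and $n=o(T)$. Then:

**(a)** $\min_{\operatorname{rank}B<n}\|A-B\|=(1+o_{\mathbb P}(1))\,\bar s_n$. In particular, $\sqrt T\|A-B\|\to\infty$ in probability for every choice of $B$ of rank less than $n$, even one depending on $A$.

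**(b)** $s_n(A-C)=(1+o_{\mathbb P}(1))\sqrt{\theta/n}$.

*Proof.* See Appendix E.

## 5 A Particular Case: The Universal Bulk Law

Suppose that $d^{p-1}\ll T\ll d^p$, so that $\gamma=0$. The temperature then affects only the scale of the bulk.

**Theorem 4 (Universal law).** There is exactly one probability measure $\mu_*$ on $[0,\infty)$ whose transform $F(z)=\int\frac{z}{z+x}\mu_*(dx)$ satisfies
$$
z(z+F-1)F'=z(1-F)-F^2\qquad\text{for all }z>0. \tag{3}
$$
It has the following properties.

**(a)** When $\gamma=0$, the law $\mu$ is the image of $\mu_*$ under $x\mapsto(\alpha+\eta)x$.

**(b)** $F(1/2)=1/2$ and $F'(1/2)=\sqrt5-2$.

**(c)** $\mu_*((x,\infty))\sim1/x$ as $x\to\infty$, and $\mu_*([0,x])\sim1/\log(1/x)$ as $x\downarrow0$.

*Proof.* See Appendix F.

For causal attention, $\mu_*$ takes the place of the Marchenko–Pastur law. It has no upper edge, and its mean is infinite.

## 6 Conclusion

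For $T=O(d)$, Theorems 1–3 describe the singular values of causal attention at fixed, intermediate and proportional indices. Early tokens produce a random operator norm and a power law. Late tokens contribute the spectrum of the Cesàro operator and most of the bulk. The bulk description extends to all polynomial context lengths.

**Extensions and open problems.** *(i) Longer contexts:* for $T\gg d$, Theorem 2 does not cover indices between roughly $d$ and $T$. *(ii) Correlated tokens:* our proofs use independent queries and keys. *(iii) Depth:* later layers receive inputs that depend on earlier attention matrices, which requires a separate analysis.

## Appendix A. Control of the Late Rows (Lemma 1)

**Step 1: Row normalization.** Define
$$
E_{ij}=\exp\Big(\beta S_{ij}-\frac{\beta^2\|q_i\|^2}{2d}\Big),\qquad \xi_{ij}=E_{ij}-1,\qquad \rho_i=\frac1i\sum_{j\le i}E_{ij}.
$$
Given $q_i$, the variables $(E_{ij})_j$ are i.i.d. with mean one. For fixed $r\ge1$ and large $d$,
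$$
\mathbb EE_{ij}^r=\big(1-r(r-1)\beta^2/d\big)^{-d/2}\longrightarrow e^{r(r-1)\beta^2/2}. \tag{4}
$$
Expanding the fourth power conditionally on $q_i$ gives
$$
\mathbb E(\rho_i-1)^4\le K/i^2. \tag{5}
$$
Hence $\Omega_t=\{\rho_i\ge1/2\text{ for all }i>t\}$ has probability at least $1-K/t$.

With $\Xi_{ij}=\xi_{ij}\mathbf 1_{j\le i}/i$, we have
$$
A-C=\operatorname{diag}(\rho)^{-1}\big(\Xi-\operatorname{diag}(\rho-1)C\big).
$$
The squared Frobenius norm of $\operatorname{diag}(\rho-1)C_{>t}$ is $\sum_{i>t}(\rho_i-1)^2/i$. By (5), this sum has $L^2$ norm at most $K/t$. Since $\|\cdot\|_4\le\|\cdot\|_F$, it remains to bound $\Xi_{>t}$.

**Step 2: Four-cycles.** We have
$$
\mathbb E\|\Xi_{>t}\|_4^4=\sum_{i,i'>t}\frac1{(ii')^2}\sum_{j,j'\le\min(i,i')}\mathbb E[\xi_{ij}\xi_{ij'}\xi_{i'j}\xi_{i'j'}].
$$
By (4), the terms with $i=i'$ or $j=j'$ contribute at most
$$
K\sum_{i>t}i^{-2}+K\sum_{t<i\le i'}i^{-1}i'^{-2}\le K/t .
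$$
In every other term, conditioning on the queries shows that the expectation equals
$$
\mathbb E\big(e^{\beta^2\langle q_i,q_{i'}\rangle/d}-1\big)^2=\Big(1-\frac{4\beta^4}{d^2}\Big)^{-d/2}-2\Big(1-\frac{\beta^4}{d^2}\Big)^{-d/2}+1\le\frac Kd.
$$
These terms contribute at most $(K/d)\sum_{t<i<i'\le T}i'^{-2}\le(K/d)\log(T/t)$. Finally, $\log(T/t)\le\log_+(T/d)+d/t$. ∎

## Appendix B. Derivation of the Bulk Law (Theorem 1)

### B.1 Gaussian equivalence

Fix $z>0$ and write $\mathcal L(X)=T^{-1}\mathbb E\log\det(I+X^\top X/z)$. The function $s\mapsto\log(1+s^2/z)$ is $z^{-1/2}$-Lipschitz. Mirsky's inequality $\sum_n|s_n(X)-s_n(X')|\le\|X-X'\|_*$ therefore gives
$$
|\mathcal L(X)-\mathcal L(X')|\le\frac{\mathbb E\|X-X'\|_*}{T\sqrt z}. \tag{6}
$$
We bound nuclear norms either by the sum of the row norms or by $\sqrt{\operatorname{rank}}\,\|\cdot\|_F$.

**Step 0: Reduction to log-determinants.** It suffices to prove that $\mathcal L(\mathcal T(E))$ and $\mathcal L(\mathcal T(Y))$ tend to $\inf\Phi_z$ for every $z>0$, for the following reasons.

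In both matrices, row $i$ has expected norm at most $K\sqrt{T/i}$. The mean empirical laws of the squared singular values thus have bounded moments of order $1/2$. They are tight and integrate $\log(1+x/z)$ uniformly, so every limit point satisfies (1). Differentiating (1) recovers the Stieltjes transform, so the limit is unique.

Resampling one query, one key, or one row of $Z$, $G$ or $H$ is a rank-one change. The bounded differences inequality then upgrades convergence of the mean to convergence in probability.

Finally, $\sqrt TA=\operatorname{diag}(\rho)^{-1}\mathcal T(E)$. By (5), for each $\delta>0$ only $O_{\mathbb P}(1)$ indices have $|\rho_i-1|>\delta$. The diagonal factor therefore does not affect the limit.

**Step 1: A staircase mask.** Fix $\varepsilon\in(0,1)$ and an integer $m$. For $1\le r\le m$, let
$$
\mathcal B_r=\{i:(r-1)/m<i/T\le r/m\},\qquad \phi_r=\max(r/m,\varepsilon)^2.
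$$
For an array $X$, define
$$
\mathcal S(X)_{ij}=\frac{X_{ij}\mathbf 1_{c\le r}}{\sqrt{T\phi_r}}\qquad(i\in\mathcal B_r,\ j\in\mathcal B_c).
$$
If the entries of $X$ have bounded second moments, then
$$
\limsup_T\frac1T\,\mathbb E\|\mathcal T(X)-\mathcal S(X)\|_*\le K\sqrt\varepsilon+\frac{K_\varepsilon}{\sqrt m}, \tag{7}
$$
with $K$ independent of $m$ and $\varepsilon$. For the first $\varepsilon T$ rows, sum the bound $K\sqrt{T/i}$. On the remaining rows, the two weights differ by at most $K_\varepsilon/\sqrt T$ in the diagonal blocks and by at most $K_\varepsilon/(m\sqrt T)$ elsewhere. That part of the difference has expected squared Frobenius norm at most $K_\varepsilon T/m$, which proves (7).

Constants may now depend on $m$, $\varepsilon$, $z$ and the degree $P$ introduced next.

**Step 2: Multilinear expansion.** For $I\subseteq[d]$, let $q_I$ be the product of the coordinates of $q$ indexed by $I$, and put $\sigma_I=(\beta/\sqrt d)^{|I|}$. The functions $q_Ik_I$ are orthonormal.

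Given $q$, the weight $E(q,k)$ is the density of $\mathcal N(\beta q/\sqrt d,I_d)$ with respect to $\mathcal N(0,I_d)$. Hence $\mathbb E[E\,q_Ik_I]=\sigma_I$. For fixed $P\ge p$, (4) gives
$$
\mathbb E\Big(E-\sum_{|I|\le P}\sigma_Iq_Ik_I\Big)^2=\mathbb EE^2-\sum_{j\le P}\binom dj\frac{\beta^{2j}}{d^j}\longrightarrow\tau_P:=\sum_{j>P}\frac{\beta^{2j}}{j!}.
$$
After applying $\mathcal S$, the terms with $|I|<p$ form a matrix of rank at most $m\sum_{j<p}\binom dj=o(T)$. Its expected squared Frobenius norm is $O(T)$. By (6), replacing $E_{ij}$ by
$$
\sum_{p\le|I|\le P}\sigma_I(q_i)_I(k_j)_I \tag{8}
$$
changes $\mathcal L(\mathcal S(\cdot))$ by at most $\sqrt{\tau_P/z}/\varepsilon+o(1)$. From here on, $I$ ranges over $p\le|I|\le P$.

**Step 3: Concentration of quadratic forms.** Let $(\chi_{jI})_I$, for $j\le T$, be independent copies of either $(k_I)_I$ or a standard Gaussian vector. Define $f,\tilde f\in\mathbb R^T$ by
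$$
f_j=\sum_I\sigma_Iq_I\chi_{jI},\qquad \tilde f_j=\sum_I\sigma_Ig_I\chi_{jI},
$$
where $q$ and $(g_I)_I$ are standard Gaussian and independent of $\chi$. Given $\chi$, the two vectors have the same second-moment matrix $\Sigma$. We claim that
$$
\mathbb E\sup_{R=R^\top,\ \|R\|\le1}\operatorname{Var}(f^\top Rf\mid\chi)=o(T^2), \tag{9}
$$
and likewise for $\tilde f$. All fourth moments below are controlled by second moments through Gaussian hypercontractivity, since the degrees are at most $2P$.

For $\tilde f$, the variance is at most $2\|\Sigma\|_F^2$, and
$$
\mathbb E\|\Sigma\|_F^2\le KT+T^2\sum_I\sigma_I^4\le K(T+T^2/d).
$$

For $f$, let $J$ be its $T\times d$ Jacobian in $q$. The Gaussian Poincaré inequality bounds the variance by $4\mathbb E_q[\|J\|^2\|f\|^2]$. Given $q$, the rows of $J$ are i.i.d. with second-moment matrix
$$
\Gamma_{ab}=\sum_{I\ni a,b}\sigma_I^2\,q_{I\setminus a}\,q_{I\setminus b}.
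$$
By the triangle inequality, $\|\Gamma_{aa}\|_{L^2}\le K/d$ and $\|\Gamma_{ab}\|_{L^2}\le K/d^2$ for $a\ne b$. Thus
$$
\mathbb E\|J\|^4\le\mathbb E\|JJ^\top\|_F^2\le KT+T^2\,\mathbb E\|\Gamma\|_F^2\le K(T+T^2/d).
$$
Since $\mathbb E\|f\|^4\le KT^2$, Cauchy–Schwarz proves (9).

**Step 4: Replacing rows, then columns.** Condition on the keys in (8). Replace the vectors $((q_i)_I)_I$ by independent standard Gaussian vectors, one index $i$ at a time. For $M\succeq I$,
$$
\log\det(M+yy^\top)=\log\det M+\log(1+y^\top M^{-1}y).
$$
Take $M$ to collect the identity and all the other rows. Before and after the replacement, $y$ is $Df/\sqrt T$ and $D\tilde f/\sqrt T$ respectively, where $D$ is a bounded deterministic diagonal matrix. The two quadratic forms have the same conditional mean, and by (9) both are within $o(1)$ of it in $L^1$.

Since $\log(1+x)$ is 1-Lipschitz on $[0,\infty)$, each replacement changes the expected log-determinant by $o(1)$, uniformly in $i$. Altogether $\mathcal L$ changes by $o(1)$.

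Now condition on the new Gaussian vectors and repeat the argument on the columns, using (9) with Gaussian $\chi$. The array becomes
$$
\sum_{j=p}^P(\beta^2/d)^{j/2}G_jH_j^\top,
$$
where $G_j,H_j$ are independent standard Gaussian $T\times N_j$ matrices and $N_j=\binom dj$.

**Step 5: Degrees of large rank.** Given $H_j$, the matrix $G_jH_j^\top/\sqrt{N_j}$ has the law of $Z_j(H_jH_j^\top/N_j)^{1/2}$, with $Z_j$ standard Gaussian. Its expected squared Frobenius distance from $Z_j$ is at most
$$
T\,\mathbb E\|H_jH_j^\top/N_j-I\|_F^2=T^2(T+1)/N_j.
$$
This is $o(T^2)$ for $j>p$, and also for $j=p$ when $\gamma=0$. Moreover, $N_j(\beta^2/d)^j\to\beta^{2j}/j!$. By (6),
$$
\limsup_T|\mathcal L(\mathcal S(E))-\mathcal L(\mathcal S(Y))|\le2\sqrt{\tau_P/z}/\varepsilon.
$$
Let $P\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. With (7), this gives
$$
\mathcal L(\mathcal T(E))-\mathcal L(\mathcal T(Y))\to0.
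$$
When $\gamma=0$, we may also replace $Y$ by $\sqrt{\alpha+\eta}\,Z$.

### B.2 A resolvent lemma

**Lemma 2 (Leave-one-out).** Let $M\succeq I$ be a deterministic $T\times T$ matrix. Let $Y_a$ be at most $KT$ independent centered Gaussian matrices, each with $T$ rows and at most $m$ columns, such that $\operatorname{Cov}(\operatorname{vec}Y_a)\preceq KI/T$. Define
$$
R=\Big(M+\sum_aY_aY_a^\top\Big)^{-1},\qquad U_a=\big(I+\mathbb E[Y_a^\top(\mathbb ER)Y_a]\big)^{-1},\qquad \bar R=\Big(M+\sum_a\mathbb E[Y_aU_aY_a^\top]\Big)^{-1}.
$$
For deterministic $D$ with $\|D\|\le1$, both $T^{-1}\operatorname{tr}D(R-\bar R)$ and $Y_a^\top RY_a-(I-U_a)$ are $O(T^{-1/2})$ in $L^1$. The constants depend only on $K$ and $m$.

*Proof.* Let $R_a$ be the resolvent with the $a$-th term omitted. Then $R_a-R$ has rank at most $m$ and norm at most one. The Efron–Stein inequality gives $\operatorname{Var}(T^{-1}\operatorname{tr}DR)=O(1/T)$.

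For bounded $B$ independent of $Y_a$, each entry of $Y_a^\top BY_a$ has conditional variance $O(1/T)$. Its conditional mean is $T^{-1}\operatorname{tr}BD'$ for some bounded deterministic $D'$. Consequently, for every bounded deterministic $B$,
$$
Y_a^\top BR_aY_a=\mathbb E[Y_a^\top B(\mathbb ER)Y_a]+O_{L^2}(T^{-1/2}).
$$
Woodbury's identity gives $RY_a=R_aY_a(I+Y_a^\top R_aY_a)^{-1}$. This proves the second assertion. Taking $B=\bar RD$, it also gives
$$
\mathbb E\operatorname{tr}(DRY_aY_a^\top\bar R)=\operatorname{tr}\big(D(\mathbb ER)\,\mathbb E[Y_aU_aY_a^\top]\,\bar R\big)+O(T^{-1/2}).
$$
Sum over $a$ in the identity
$$
R-\bar R=\sum_aR\big(\mathbb E[Y_aU_aY_a^\top]-Y_aY_a^\top\big)\bar R.
$$
We obtain $\mathbb E\operatorname{tr}D(R-\bar R)=O(\sqrt T)$, and the variance bound finishes the proof. ∎

### B.3 Solving the Gaussian model

This subsection holds for arbitrary $\alpha,\eta\ge0$. We take $\gamma>0$. For $\gamma=0$, replace $(\alpha,\eta)$ by $(\alpha+\eta,0)$ and omit all terms involving $H$.

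**Step 1: Conditioning on $H$.** Let $X=\mathcal S(Y)$ and $R=(I+X^\top X/z)^{-1}$. Let $\Pi_r$ be the coordinate projection onto $\mathcal B_1\cup\dots\cup\mathcal B_r$. Given $H$, the rows of $X$ are independent and Gaussian. A row in block $r$ has covariance $\Sigma_r/(T\phi_r)$, where
$$
\Sigma_r=\Pi_r(\alpha I+\eta HH^\top/N)\Pi_r .
$$
The norms $\|\Sigma_r\|$ have bounded moments, and they are below a constant with probability tending to one. Put
$$
u_r(H)=\big(z\phi_r+T^{-1}\operatorname{tr}\Sigma_r\,\mathbb E[R\mid H]\big)^{-1}.
$$
Resampling a column of $H$ changes $\Sigma_r$ and $R$ by matrices of bounded rank. By Efron–Stein, the normalized trace above has variance $O(1/T)$. Along a subsequence, $u_r(H)$ therefore tends in probability to a constant $u_r>0$.

Apply Lemma 2 conditionally on $H$, with $M=I$ and the rows of $X/\sqrt z$. With
$$
\bar R=\Big(I+\frac1m\sum_ru_r\Sigma_r\Big)^{-1},
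$$
it gives, in probability,
$$
z\phi_r+\frac1T\operatorname{tr}\Sigma_r\bar R\to\frac1{u_r},\qquad \frac1T\operatorname{tr}(I-R)\to\frac1m\sum_r(1-z\phi_ru_r). \tag{10}
$$

**Step 2: Averaging over $H$.** Let $h_a$ be the columns of $H$. The matrix $\bar R$ is itself a resolvent of the form in Lemma 2, now with
$$
M=I+\frac\alpha m\sum_ru_r\Pi_r,\qquad Y_a=\Big(\sqrt{\tfrac{\eta u_r}{mN}}\;\Pi_rh_a\Big)_{r\le m}.
$$
Pass to a further subsequence along which the average diagonal entry of $\mathbb E\bar R$ on each $\mathcal B_c$ has a limit $v_c$. Define the $m\times m$ matrices
$$
W_{rc}=\frac{\sqrt{u_r}}m\mathbf 1_{c\le r},\qquad V=\operatorname{diag}(v),\qquad U=(I+\gamma\eta WVW^\top)^{-1}.
$$
The restrictions of $h_a$ to different blocks are independent. Hence $U_a\to U$. For the same reason, $\sum_a\mathbb E[Y_aUY_a^\top]$ is diagonal, with value $\eta m(W^\top UW)_{cc}$ on $\mathcal B_c$. The first assertion of Lemma 2 yields
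$$
\frac1{v_c}=1+m\big(W^\top(\alpha I+\eta U)W\big)_{cc}. \tag{11}
$$
Next,
$$
\frac1T\operatorname{tr}\Sigma_r\bar R=\frac\alpha T\operatorname{tr}\Pi_r\bar R+\frac m{Tu_r}\sum_{a\le N}(Y_a^\top\bar RY_a)_{rr}.
$$
The second assertion of Lemma 2, together with (10), yields
$$
\frac1{u_r}=z\phi_r+\frac\alpha m\sum_{c\le r}v_c+\frac{m(1-U_{rr})}{\gamma u_r}. \tag{12}
$$

**Step 3: Convexity.** Equations (11) and (12) say exactly that $(u,v)$ is a critical point of
$$
\Phi^{m,\varepsilon}_z=\frac1m\sum_r\big[\psi(z\phi_ru_r)+\psi(v_r)\big]+\alpha\operatorname{tr}WVW^\top+\frac1\gamma\log\det(I+\gamma\eta WVW^\top).
$$
Consider a minor of the matrix $(\mathbf 1_{c\le r})$ with rows $r_1<\dots<r_l$ and columns $c_1<\dots<c_l$. Each row is a string of ones followed by zeros. The minor is nonzero exactly when row $a$ contains $a$ ones for every $a$, and it then equals one. By Cauchy–Binet,
$$
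\det(I+\gamma\eta WVW^\top)=1+\sum_{l\ge1}\frac{(\gamma\eta)^l}{m^{2l}}\sum_{c_1\le r_1<c_2\le\dots<c_l\le r_l}\ \prod_av_{c_a}u_{r_a}. \tag{13}
$$
The coefficients are nonnegative, so the logarithm of (13) is convex in $(\log u,\log v)$. The trace term is also convex in these variables. The $\psi$ terms are strictly convex and coercive. The critical point is therefore the unique minimizer, and the limits hold along the full sequence.

By the envelope theorem,
$$
z\,\partial_z\min\Phi^{m,\varepsilon}_z=\frac1m\sum_r(z\phi_ru_r-1).
$$
By (10), this is the limit of $z\,\partial_z\mathcal L(X)=-T^{-1}\mathbb E\operatorname{tr}(I-R)$. The latter is $O(1/z)$ uniformly in $T$. Both $\mathcal L(X)$ and the minimum vanish as $z\to\infty$; for the minimum, test with $u_r=1/(z\phi_r)$ and $v=1$. Integrating in $z$ gives
$$
\mathcal L(\mathcal S(Y))\to\min\Phi^{m,\varepsilon}_z. \tag{14}
$$

**Step 4: The continuum limit.** Let $\Phi^\varepsilon_z$ be $\Phi_z$ with $x^2$ replaced by $\max(x,\varepsilon)^2$. Regard vectors as step functions on $[0,1]$.

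The $l$-th sum in (13), divided by $m^{2l}$, is an integral of the integrand of $\mathcal J_l$. Its domain differs from that of $\mathcal J_l$ only where two of the $2l$ points share a cell. The $x$'s are ordered and so are the $y$'s, so this set has volume at most $\binom{2l}2/(m\,l!^2)$. Hence $\Phi^{m,\varepsilon}_z-\Phi^\varepsilon_z\to0$ as $m\to\infty$, uniformly over step functions with a common upper bound.

By (11) and (12), the discrete minimizers satisfy $v\le1$ and $u\le1/(z\varepsilon^2)$. In the other direction, any admissible pair is the limit in $L^1$ of its cell averages, which obey the same upper and lower bounds. These two facts give
$$
\min\Phi^{m,\varepsilon}_z\to\inf\Phi^\varepsilon_z\qquad(m\to\infty).
$$

Finally, $\Phi^\varepsilon_z\to\Phi_z$ pointwise as $\varepsilon\to0$, and
$$
\Phi_z\le\Phi^\varepsilon_z+\int_0^\varepsilon2\log(\varepsilon/x)\,dx=\Phi^\varepsilon_z+2\varepsilon.
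$$
Thus $\inf\Phi^\varepsilon_z\to\inf\Phi_z$. With (6), (7) and (14), this proves $\mathcal L(\mathcal T(Y))\to\inf\Phi_z$. ∎

## Appendix C. Intermediate Singular Values (Theorem 2)

We use Theorem 4, whose proof depends only on Appendix B. Put
$$
\omega(s)=\sqrt{(s^{-2}-1/4)_+},
$$
and let $C^{(t,T]}$ be the principal submatrix of $C$ on the indices $t<i\le T$.

**Lemma 3 (Cesàro block).** For $1\le t<T$, let $(\mathcal Hg)(x)=x^{-1}\int_t^xg$ on $L^2(t,T)$. Corresponding singular values of $C^{(t,T]}$ and $\mathcal H$ differ by at most $3/t$, and
$$
\Big|\#(\mathcal H,s)-\frac{\log(T/t)}\pi\,\omega(s)\Big|\le1\qquad(s>0).
$$

*Proof.* Hardy's inequality gives $\|\mathcal H\|\le2$. The matrix has the same nonzero singular values as the integral operator with kernel $\mathbf 1_{\lceil y\rceil\le\lceil x\rceil}/\lceil x\rceil$. This operator is $(x/\lceil x\rceil)\mathcal H$ plus a block-diagonal operator of norm at most $1/t$. It is therefore within $3/t$ of $\mathcal H$ in norm.

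With $f(x)=\int_t^xg$, the equation $\mathcal H^*\mathcal Hg=s^2g$ becomes
$$
-f''=\frac{f}{s^2x^2},\qquad f(t)=0,\qquad f'(T)=0.
$$
At $s=2$, the solution $\sqrt x\log(x/t)$ fails the last condition. For $s<2$, the solution is $\sqrt x\sin(\omega\log(x/t))$ with $\omega=\omega(s)$. The last condition then reads
$$
\omega\log(T/t)+\arctan(2\omega)\in\{\pi,2\pi,\dots\}.
$$
The left side increases with $\omega$, which gives the count. ∎

**Step 1: Splitting the sequence.** Let $\mathcal N(s)=\Lambda\omega(s)+\theta\omega(s)^2$ and $\bar s=\bar s_n$, so that $\mathcal N(\bar s)=n$. The definition of $\omega$ gives
$$
\mathcal N(\lambda\bar s)\le n/\lambda\quad(\lambda\ge1),\qquad \mathcal N(\lambda\bar s)\ge n/\lambda\quad(0<\lambda\le1). \tag{15}
$$
Also $\bar s^{-2}\le1/4+n/\theta$. Passing to a subsequence, we may assume that $n\bar s^2\to\tau\in[\theta,\infty]$.

Fix $\varepsilon\in(0,1/4)$ and a large integer $M$, and set $t=Mn$. Then $t\to\infty$, $t=o(T)$ and $t=o(d)$. The lower-left block of $C$ has rank one, so
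$$
A=\big(A_t\oplus C^{(t,T]}\big)+(\text{rank one})+(A-C)_{>t}. \tag{16}
$$

**Step 2: The early block.** Apply Theorems 1 and 4 to $A_t$, with $p=1$ and $\gamma=0$. Fix $\lambda>0$ and let $x=M\lambda^2\tau/\theta$. Up to $o_{\mathbb P}(1)$, the ratio $\#(A_t,\lambda\bar s)/n$ lies between
$$
M\mu_*((x,\infty))\quad\text{and}\quad M\mu_*([x,\infty)).
$$
If $\tau=\infty$, both are read as zero, and the claim follows from tightness. By Theorem 4(c), as $M\to\infty$ both tend to
$$
\frac{\theta}{\lambda^2\tau}=\lim\frac{\theta\,\omega(\lambda\bar s)^2}{n}.
$$

**Step 3: The late block and the remainder.** We have $3/t=o(\bar s)$. For fixed $\lambda$ and $M$, Lemma 3 gives
$$
\#(\mathcal H,\lambda\bar s)=\Lambda\omega(\lambda\bar s)+O(\sqrt n\log n).
$$
For the remainder, use $\#(X,s)\le\|X\|_4^4/s^4$. Lemma 1 and the hypothesis on $n$ give
$$
\mathbb E\big[\#((A-C)_{>t},\varepsilon\bar s)\,\mathbf 1_{\Omega_t}\big]\le\frac{K}{\varepsilon^4\bar s^4}\Big(\frac1{Mn}+o\Big(\frac1n\Big)\Big)\le\frac{Kn}{\varepsilon^4}\Big(\frac1M+o(1)\Big).
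$$

**Step 4: Adding the counts.** Apply Weyl's inequality $\#(X+X',a+b)\le\#(X,a)+\#(X',b)$ to (16) in both directions. Given $\delta>0$, take $M$ large. With probability at least $1-\delta-o(1)$,
$$
\#(A,(1+3\varepsilon)\bar s)\le\mathcal N((1+\varepsilon)\bar s)+\delta n,
$$
$$
\#(A,(1-3\varepsilon)\bar s)\ge\mathcal N((1-\varepsilon)\bar s)-\delta n.
$$
If $\delta<\varepsilon/2$, then (15) makes the first count smaller than $n$ and the second larger than $n$. Hence $|s_n(A)/\bar s-1|\le3\varepsilon$. Since $\delta$ and $\varepsilon$ are arbitrary, the theorem follows. ∎

## Appendix D. Largest Singular Values (Theorem 3)

**The limiting operator.** The proof of Lemma 1 applies to $A_\infty$. Its entries $\xi_{ij}=e^{\beta S_{ij}-\beta^2/2}-1$ are independent, so the terms with $i\ne i'$ and $j\ne j'$ vanish and the bound is $K/t$. Thus $A_\infty-C_\infty$ almost surely has finite Schatten-4 norm and is compact.

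Hardy's inequality gives $\|C_\infty\|\le2$. Lemma 3 gives $\|C^{(t,\infty)}\|\ge2-3/t$, while the corresponding compression of any compact operator tends to zero in norm. The essential norm of $C_\infty$, and hence of $A_\infty$, is therefore $2$. This is the assertion $s_n(A_\infty)\downarrow2$.

For each $r$, with positive probability the first $r$ entries of the first column all exceed $1/2$. On that event $\|A_\infty\|\ge\sqrt r/2$, so the support is unbounded.

**Convergence.** Fix $t$, and replace all rows after the $t$-th by Cesàro rows, in both $A$ and $A_\infty$. By Lemma 1 and $\log T=o(d)$, the error in operator norm tends to zero in probability as $T,d\to\infty$ and then $t\to\infty$.

By the multivariate central limit theorem, the scores $(S_{ij})_{i,j\le t}$ converge to independent standard Gaussians. The first $t$ rows of $A$ therefore converge in law to those of $A_\infty$.

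For fixed first rows, the $n$-th singular value of the modified $T\times T$ matrix increases to that of the infinite matrix, by the max-min principle. These functions of the first rows are 1-Lipschitz on a compact set, so they converge uniformly. Joint convergence follows for the modified matrices, and letting $t\to\infty$ gives it for $A$.

**Stable rank.** Since $(CC^\top)_{ii'}=1/\max(i,i')$,
$$
\|C\|_4^4=\sum_{i\le T}\frac{2i-1}{i^2}=2\log T+O(1).
$$
The first $t$ rows of $A-C$ have Frobenius norm at most $\sqrt{2t}$. Lemma 1 thus gives $\|A-C\|_4=O_{\mathbb P}(1)$. Hence $\|AA^\top\|_F^2=\|A\|_4^4=(2+o_{\mathbb P}(1))\log T$. Divide by $\|A\|^4$ to conclude. ∎

## Appendix E. Low-Rank Corrections (Corollary 1)

Part (a) follows from Theorem 2, the Eckart–Young theorem, and the bound $\bar s_n^2\ge(1/4+n/\theta)^{-1}$.

For (b), split $C_t$ at the index $t'=\lceil t^{3/4}\rceil$. For fixed $\delta>0$, Lemma 3 gives
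$$
\#(C_t,\delta/\sqrt t)\le t'+1+O(\sqrt t\log t)=o(t).
$$
Thus $\sqrt t(A_t-C_t)$ and $\sqrt tA_t$ have the same limiting singular value law. Now use
$$
A-C=\big((A_t-C_t)\oplus0\big)+(A-C)_{>t}
$$
in place of (16). The argument of Appendix C applies without the Cesàro block, with $\mathcal N(s)=\theta/s^2$ and $\bar s=\sqrt{\theta/n}$. ∎

## Appendix F. The Universal Law (Theorem 4)

Let $\mu_*$ be the limiting law of the squared singular values of $\mathcal T(Z)$. Appendix B proves that it exists and gives part (a). Write
$$
L(z)=\int\log(1+x/z)\,\mu_*(dx),
$$
so that $zL'=F-1$.

**Step 1: Adding one token at a time.** Let $w_i$ be the rows of $\mathcal T(Z)$. Then
$$
\log\det\big(I+\mathcal T(Z)^\top\mathcal T(Z)/z\big)=\sum_{i\le T}\log(1+Q_i),\qquad Q_i=w_i^\top\Big(zI+\sum_{l<i}w_lw_l^\top\Big)^{-1}w_i.
$$
Let $i/T\to y\in(0,1]$. The first $i-1$ rows form $\sqrt{T/(i-1)}$ times the same model at size $i-1$. Row $i$ is independent of them and has $i$ independent Gaussian entries of variance $T/i^2$. The conditional variance of $Q_i$ therefore tends to zero. Its conditional mean tends in probability to
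$$
\frac1y\int\frac{\mu_*(dx)}{z+x/y}=\frac{F(yz)}{yz}.
$$
Jensen's inequality gives $\mathbb E\log(1+Q_i)\le\log(1+T/(iz))$, which is integrable in $y$. By dominated convergence,
$$
zL(z)=\int_0^z\log\big(1+F(w)/w\big)\,dw.
$$
Differentiating gives $L=1-F+\log(1+F/z)$. Differentiating again gives
$$
\frac{F-1}{z}=-F'+\frac{zF'-F}{z(z+F)},
$$
which is (3).

**Step 2: Uniqueness.** Let $F$ be the transform of any probability measure on $[0,\infty)$, and suppose that it satisfies (3). The constant $1$ is not a solution, so $F(0+)<1$. Hence $z+F(z)-1$ vanishes at some $z_0>0$. There (3) gives $z_0^2=F(z_0)^2$, so $z_0=F(z_0)=1/2$.

The function $F$ is analytic on $(0,\infty)$. Write $F(1/2+h)=1/2+\sum_{j\ge1}c_jh^j$. At order $h$, equation (3) gives
$$
c_1^2+4c_1-1=0.
$$
Since $F$ is nondecreasing, $c_1=\sqrt5-2$.

At order $h^j$ with $j\ge2$, the difference of the two sides of (3) equals
$$
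\tfrac12\big(j(1+c_1)+c_1+3\big)c_j
$$
plus a polynomial in $c_1,\dots,c_{j-1}$. The displayed coefficient is positive, so all the $c_j$ are determined. They determine $F$, and hence the measure. This proves uniqueness and (b).

**Step 3: The upper tail.** By dominated convergence,
$$
zF'(z)=\int\frac{zx}{(z+x)^2}\,\mu_*(dx)
$$
tends to zero both as $z\to\infty$ and as $z\downarrow0$. Rearranging (3), as $z\to\infty$,
$$
z\int\frac{x^2\,\mu_*(dx)}{(z+x)^2}=z(1-F-zF')=F^2-(1-F)\,zF'\longrightarrow1.
$$
Karamata's Tauberian theorem for Stieltjes transforms (Bingham et al., 1987, Theorem 1.7.4) states, in this case, that a positive measure $\nu$ with $\int(z+x)^{-2}\nu(dx)\sim1/z$ satisfies $\nu([0,x])\sim x$. Apply it to $\nu(dx)=x^2\mu_*(dx)$ and integrate by parts:
$$
\mu_*((x,\infty))=-\frac{\nu([0,x])}{x^2}+2\int_x^\infty\frac{\nu([0,y])}{y^3}\,dy\sim\frac1x.
$$

**Step 4: The lower tail.** Write (3) as
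$$
zF'\,(1-z-F)=F^2-z(1-F).
$$
Letting $z\downarrow0$ gives $F(0+)=0$. For small $z$,
$$
\frac{d\log(F^2/z)}{d\log z}=\frac{2zF'}F-1\le\frac{2F}{1-z-F}-1\le-\frac12.
$$
Thus $F^2/z\to\infty$ as $z\downarrow0$. It follows that $d(1/F)/d\log z=-zF'/F^2\to-1$, and so $F(z)\sim1/\log(1/z)$.

Finally,
$$
\frac{z}{z+x}\,\mu_*([0,x])\le F(z)\le\mu_*([0,x])+\frac zx.
$$
Take $z=x\log(1/x)$ in the first inequality and $z=x/\log^2(1/x)$ in the second. This gives $\mu_*([0,x])\sim1/\log(1/x)$. ∎
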